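# ON PERTURBATIONS IN DEGENERATE SYSTEMS OF CONVEX POLYNOMIAL AND SEMIDEFINITE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a nonempty bounded set $S=\{x\mid G(x)\succeq0\}$ moves when the coefficients of the concave polynomial matrix $G$ are perturbed. This covers linear, convex polynomial and semidefinite inequalities, and no constraint qualification is imposed. Let $G'$ and $G''$ be sufficiently small concave perturbations which are at least as degenerate as $G$: up to a fixed factor, for all $0<\varepsilon\le1$, their sets of $\varepsilon$-solutions are no thinner and their determinants on these sets are no larger. We show that their solution sets are then within Hausdorff distance $c\|G'-G''\|$, with $c$ depending only on $G$. We also determine all such perturbations. For linear inequalities they are those which keep the rank of the augmented matrix of the explicit and hidden equalities.

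**1. Preliminaries.** Let $G(x)$ be a symmetric $n\times n$ matrix of real polynomials of degree at most $d$ in $x\in\mathbb R^m$, such that $v^TG(x)v$ is concave for every vector $v$. We call $G$ a *system*, and we put

$$S=\{x\mid G(x)\succeq0\},\qquad S_\varepsilon=\{x\mid G(x)+\varepsilon I\succeq0\},\qquad p(x,s)=\det(G(x)+sI),$$

where $X\succeq0$ means that $X$ is positive semidefinite. Diagonal systems describe linear and convex polynomial inequalities, a linear equation being entered as two inequalities. Affine systems describe the feasible sets of semidefinite programs. *We assume throughout that $S$ is nonempty and bounded.* Perturbations $G',G''$ are systems with the same $m,n,d$, and they define $S',S'_\varepsilon,p'$, and so on. We ask when the Hausdorff distance $\operatorname{haus}(S',S'')$ is at most a constant times the distance between the coefficients of $G'$ and $G''$. Our model is the following result of [Daniel (1973)], which builds on [Hoffman (1952)]; we state it for bounded sets.

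DANIEL'S THEOREM. *Let $S$ be a nonempty bounded set given by linear equations and inequalities. Let $N$ be the coefficient matrix of the equations and of the hidden equalities, that is, the inequalities active on all of $S$. Then there is a constant $c$ such that $\operatorname{haus}(S,S')\le c\delta$ for every perturbation of sufficiently small size $\delta$ with $S'$ nonempty and $\operatorname{rank}N'=\operatorname{rank}N$. If there are no hidden equalities, the corresponding estimate holds between any two such perturbations.*

Thus a degenerate linear system is stable under perturbations which respect its degeneracy. Much less is known for nonlinear systems. The theory of [Robinson (1975), (1976)] gives Lipschitz estimates for all small perturbations, but only of regular systems. The analysis of restricted perturbations in [Luo and Tseng (1994)] is for linear systems. The constant rank conditions of nonlinear programming [Andreani et al. (2012)] imply a linear error bound, and so they exclude even the inequality $x^2\le0$.

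Without such conditions the general estimates are of Hölder type. For affine $G$, the theorem of [Sturm (2000)] places $S'$ within $O(\delta^{2^{-k}})$ of $S$, where the singularity degree $k$ can be as large as $n-1$. See [Sremac et al. (2021)] and [Nishijima et al. (2026)] for further work on this bound, and [Borwein et al. (2014)] for convex polynomials. Closest to our question is [Sekiguchi and Waki (2021)], where the optimal value of a singular semidefinite program is shown to be continuous if, among other hypotheses, the minimal face moves continuously and a rank is preserved. No rate is obtained there.

We shall prove a Lipschitz estimate between two perturbed sets for every system $G$ with $S$ nonempty and bounded, however degenerate. The restriction on the perturbations is the pair of inequalities (3.1), which takes the place of Daniel's rank condition. We know of no earlier estimate of this generality. The hypothesis is sufficient rather than necessary, and our constants are not explicit. The general idea that preserving a singularity restores good conditioning was put forward, for multiple roots and related problems, in [Kahan (1972)].

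Vectors and matrices carry the Euclidean and spectral norms, and polynomials carry the Euclidean norm of their coefficients. We write $\delta=\|G'-G\|$. The letter $c$ denotes positive constants which may change between occurrences; unless we say otherwise they depend only on $G$. The notation $f\asymp g$ means $g/c\le f\le cg$.

We use the following standard facts. A positive semialgebraic function of $\varepsilon$ is asymptotic, as $\varepsilon\downarrow0$, to a multiple of a rational power of $\varepsilon$ [Bochnak et al. (1998)]. A convex body contains a unique ellipsoid of largest volume, its John ellipsoid, and lies in the $m$-fold enlargement of that ellipsoid about its centre [Schneider (2014)]. By uniqueness, the ellipsoid depends continuously on the body. By Minkowski's determinant inequality, $p(\cdot,\varepsilon)^{1/n}$ is concave on $S_\varepsilon$; it vanishes on the boundary. Convexity of $-\lambda_{\min}(G'(x))$ shows that for small $\delta$ the sets $S'_\varepsilon$, $\varepsilon\le2$, all lie in one fixed ball. Finally, concavity gives the usual way of exploiting a strictly feasible point.

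(1.1) Let $M',M''$ be systems with $M'(\hat u)\succeq\mu I$ and $M'(u)\succeq0$, where $\mu>0$. If $\|M'(y)-M''(y)\|\le t\mu$ at $y=(1-t)u+t\hat u$, where $0\le t\le1$, then $M''(y)\succeq0$.

In particular $S'_\varepsilon$ depends continuously on $(G',\varepsilon)$ wherever it has a strictly feasible point.

Section 2 describes the shape of $S_\varepsilon$ for small $\varepsilon$. In § 3 we are led by examples to our hypothesis and derive its consequences, and § 4 contains the theorems.

**2. On the structure of $S$ and its relaxations.** A polyhedron has two kinds of directions: those in which $S_\varepsilon$ has width of order $1$, and those in which it has width of order $\varepsilon$. In general there are intermediate kinds. For a single convex function, a scaling like the following appears in [Schulz (1991)].

PROPOSITION 2.1. *After a rigid change of coordinates which puts the origin in $S$, there are rational numbers $0\le\beta_1\le\dots\le\beta_m\le1$ such that, with $\Gamma_\varepsilon=\operatorname{diag}(\varepsilon^{\beta_k})$, the sets $\Gamma_\varepsilon^{-1}S_\varepsilon$ converge as $\varepsilon\downarrow0$ to a compact convex set $K$ with nonempty interior.*

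*Proof.* Let $0\in S$. For $y\ne0$ the function $\max\{|y^Tx|\mid x\in S_\varepsilon\}$ is positive and semialgebraic, and so it is asymptotic to a multiple of $\varepsilon^{\nu(y)}$ with $\nu(y)$ rational. Since $\varepsilon S_1\subset S_\varepsilon\subset S_1$ for $\varepsilon\le1$, we have $0\le\nu(y)\le1$. The sets $\{y\mid\nu(y)\ge b\}\cup\{0\}$ form a chain of subspaces. Choose orthonormal coordinates in which each is spanned by coordinate vectors, and put $\beta_k=\nu(e_k)$. Then $\nu(y)=\min\{\beta_k\mid y_k\ne0\}$.

The sets $\Gamma_\varepsilon^{-1}S_\varepsilon$ are uniformly bounded. Their support functions are semialgebraic in $\varepsilon$ and hence converge, so the sets converge to a compact convex set $K$ containing $0$. From $S_\varepsilon\subset S_{2\varepsilon}$ we get $K\subset\Gamma_2K$. Therefore the span of $K$ and its orthogonal complement are invariant under $\Gamma_2$. If the complement were nonzero, it would contain an eigenvector $y$ of $\Gamma_2$. Then $\Gamma_\varepsilon y=\varepsilon^{\nu(y)}y$, and $y^Tx=o(\varepsilon^{\nu(y)})$ uniformly on $S_\varepsilon$, contrary to the definition of $\nu(y)$. ∎

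We keep these coordinates. The limit $\Gamma_0$ of $\Gamma_\varepsilon$ is the orthogonal projection onto $Z=\operatorname{span}\{e_k\mid\beta_k=0\}$, and $S=\Gamma_0K$. Thus $Z$ is the affine hull of $S$.

Give $x_k$ the *weight* $\beta_k$ and $s$ the weight $1$, and let the weight of a monomial be the sum of the weights of its factors. For a polynomial $q(x,s)$, let $\pi_wq$ be its part of weight $w$, and define $\pi_{<w}q$ and $\pi_{\le w}q$ similarly. The *order* of $q$ is the least weight occurring in it, or $\infty$ if $q=0$. The order is at least $w$ exactly when $q(\Gamma_\varepsilon u,\varepsilon s)=O(\varepsilon^w)$ for all $(u,s)$ in some set with nonempty interior. Let $\tau$ be the order of $p$, let $\hat p=\pi_\tau p$, and write

$$q^{[\varepsilon]}(u,s)=\varepsilon^{-\tau}q(\Gamma_\varepsilon u,\varepsilon s)=\sum_w\varepsilon^{w-\tau}\,\pi_wq(u,s).\tag{2.2}$$

Our polynomials have degree at most $nd$, so we can fix $\theta>0$ such that every weight other than $\tau$ differs from $\tau$ by at least $\theta$.

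We have $p^{[\varepsilon]}\to\hat p$. The polynomial $\hat p(\cdot,1)$ is not zero, since $\hat p(\Gamma_su,s)=s^\tau\hat p(u,1)$. By passage to the limit, it vanishes on the boundary of $K$, is nonnegative on $K$, and has a concave $n$th root there. Hence it is positive in the interior of $K$. Fix a closed ball $B$ in that interior, with centre $\hat u$. Then $\Gamma_\varepsilon B\subset S_\varepsilon$ for small $\varepsilon$.

Let $\sigma_1(\varepsilon)\ge\dots\ge\sigma_m(\varepsilon)$ be the semiaxes of the John ellipsoid of $S_\varepsilon$, and let $D(\varepsilon)=\max\{p(x,\varepsilon)\mid x\in S_\varepsilon\}$. What we have proved gives

$$\sigma_k(\varepsilon)\asymp\varepsilon^{\beta_k},\qquad D(\varepsilon)\asymp\varepsilon^\tau\qquad(0<\varepsilon\le2).\tag{2.3}$$

The constraints can be sorted in the same way as the directions. We do this for a general system $H$, whose relaxed sets we denote by $S_\varepsilon(H)$.

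LEMMA 2.4. *Suppose that $\Gamma_\varepsilon B\subset S_\varepsilon(H)$ for all small $\varepsilon>0$. Let $\alpha(v)$ be the order of $h_v=v^T(H(x)+sI)v$. Then the sets $N_b=\{v\mid\alpha(v)\ge b\}$ are subspaces. Let $U=(v_1,\dots,v_n)$ be any orthogonal matrix such that each $N_b$ is spanned by columns of $U$, ordered so that $\alpha_i=\alpha(v_i)$ is nondecreasing. Then the $(i,j)$ entry of $U^T(H+sI)U$ has order at least $(\alpha_i+\alpha_j)/2$, and $\det(H+sI)$ has order $\sum\alpha_i$.*

*Proof.* Put $X_\varepsilon=H(\Gamma_\varepsilon\hat u)+2\varepsilon I$. The function $h_v(\Gamma_\varepsilon u,\varepsilon s)$ is concave and nonnegative on $B\times[1,3]$. Its value at the centre $(\hat u,2)$ is therefore at least half its maximum. The maximum modulus on this set is a norm on polynomials of bounded degree, so, uniformly in $v$ and small $\varepsilon$,

$$v^TX_\varepsilon v\asymp\sum_w\varepsilon^w\|\pi_wh_v\|.\tag{2.5}$$

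Thus $N_b=\{v\mid v^TX_\varepsilon v=O(\varepsilon^b)\}$, which is a subspace because $X_\varepsilon\succeq0$. The assertion about the entries follows from the inequality $X_{ij}^2\le X_{ii}X_{jj}$ for semidefinite matrices. Expansion of the determinant then shows that its order is at least $\sum\alpha_i$.

On the unit sphere of $\operatorname{span}(v_1,\dots,v_j)$ the continuous function $\|\pi_{\le\alpha_j}h_v\|$ is positive. By (2.5) and the Courant–Fischer theorem, the $j$th largest eigenvalue of $X_\varepsilon$ is at least a positive multiple of $\varepsilon^{\alpha_j}$. Hence the order of the determinant is at most $\sum\alpha_i$. ∎

From now on $\alpha_1,\dots,\alpha_n\in[0,1]$ are the numbers belonging to $G$, and the basis of $\mathbb R^n$ is chosen so that $U=I$ serves for $G$. Thus $\tau=\sum\alpha_i$. We say that a system *fits the pattern* if its $(i,j)$ entry has order at least $(\alpha_i+\alpha_j)/2$ for all $i,j$. This just prescribes that certain coefficients be zero, and $G$ fits the pattern. For example, the system

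$$G=\begin{pmatrix}1&x_1&x_2\\x_1&x_2&0\\x_2&0&0\end{pmatrix}$$

has $S=\{0\}$, $\beta=(\frac14,\frac12)$, $\alpha=(0,\frac12,1)$ and $\hat p=x_2s-x_1^2s-x_2^3$.

We next show that the subspaces on which this description rests cannot be moved slightly without creating terms of weight less than $\tau$. Put $x_0=1$ and $\beta_0=0$. Let $\mathcal N$ be the space of affine vector fields $\eta$ of the form

$$\eta_k(x)=\sum_{0\le l\le m,\ \beta_l<\beta_k}\eta_{kl}x_l\qquad(1\le k\le m).$$

Let $T_\eta x=x+\eta(x)$; this map is invertible because it is triangular with unit diagonal. Composition with $T_\eta$ acts on $x$ and leaves $s$ alone. Write $\partial_\eta q=\sum\eta_k\,\partial q/\partial x_k$. We call $\beta_k-\beta_l>0$ the *grade* of the entry $\eta_{kl}$, and denote by $\eta^a$ the part of $\eta$ of grade $a$. The operator $\partial_{\eta^a}$ lowers weights by exactly $a$.

LEMMA 2.6. *If $\eta\in\mathcal N$ and $\partial_\eta\hat p=0$, then $\eta=0$. Moreover there is $r_0>0$ such that $F(\eta,q)=\pi_{<\tau}(q\circ T_\eta)$ satisfies*

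$$\|\eta'-\eta''\|\le c\,\|F(\eta',q)-F(\eta'',q)\|\qquad\text{whenever }\|\eta'\|,\ \|\eta''\|,\ \|q-p\|\le r_0.\tag{2.7}$$

*Proof.* Let $u(t)$ solve $\dot u=\eta(u)$, with $u(0)$ interior to $K$. The equations are strictly triangular, so $u(t)$ is a polynomial in $t$. The value $\hat p(u(t),1)$ is constant and positive, so $u(t)$ never reaches the boundary of $K$. A bounded polynomial is constant, and therefore $\eta(u(0))=0$. Since $u(0)$ ranges over an open set, $\eta=0$.

Now let $\eta\ne0$, and let $a$ be the largest grade occurring in it. Then

$$\pi_{\tau-a}\,\partial_\eta p=\partial_{\eta^a}\hat p\ne0.\tag{2.8}$$

Hence the derivative of $F$ with respect to $\eta$ at $(0,p)$, which is the map $\eta\mapsto\pi_{<\tau}\partial_\eta p$, is injective. For small $r_0$, the derivative throughout the region in (2.7) differs from this map by at most half its least singular value. Integration from $\eta'$ to $\eta''$ gives (2.7). ∎

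**3. The perturbations to be allowed.** Daniel suggested that his estimate between two perturbations should also hold in the presence of hidden equalities. His rank condition is not enough for this. Consider $|x_1|\le t$ and $0\le x_2\le bx_1$, with nominal values $t=b=0$. The rank is always $2$. For fixed $t>0$, however, the point $(-t,0)$ is feasible when $b=0$ and is at distance $t$ from the feasible set when $b>0$. The trouble is that $t$ has opened up two of the hidden equalities.

For nonlinear systems it is not enough even to preserve the dimension of $S$ and the largest rank of $G$ on $S$. The conditions

$$\begin{pmatrix}1&x\\x&t^2\end{pmatrix}\succeq0,\qquad t^2(x-t)\ge0$$

have, for each $t\ge0$, the single solution $x=t$, at which the rank is $1$. Yet the data differ from those for $t=0$ by only $O(t^2)$.

Two scalar examples show what must be controlled. If $G=-x^2$ and $G'=t^2-x^2$, a perturbation of size $t^2$ moves $S$ by $t$. Here the relaxed sets have become no thinner, but $D(\varepsilon)$ has grown. If $G=-x^4$ and $G'=-x^4+4t^3x-3t^4$, a perturbation of size $O(t^3)$ moves $S$ to $\{t\}$. Here $D'(\varepsilon)=D(\varepsilon)=\varepsilon$, but the relaxed sets have become thinner.

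We exclude both effects. For a constant $\kappa\ge1$, we consider the inequalities

$$\sigma'_k(\varepsilon)\ge\sigma_k(\varepsilon)/\kappa\quad(1\le k\le m),\qquad D'(\varepsilon)\le\kappa D(\varepsilon),\tag{3.1}$$

it being understood that $S'_\varepsilon$ has an interior. We call $G'$ *$\kappa$-admissible* if (3.1) holds for all $0<\varepsilon\le1$.

It matters that $\kappa$ is fixed as $G'$ approaches $G$; equality of the exponents in (2.3) is not sufficient. Indeed, $\operatorname{diag}(x_1,\,x_1,\,1-x_1,\,x_2,\,t-x_2,\,-tx_1)$ has $\beta=(0,1)$ and $\tau=3$ for every $t\ge0$, but its solution set jumps from $[0,1]\times\{0\}$ to $\{0\}\times[0,t]$.

Condition (3.1) says nothing about the position or orientation of $S'_\varepsilon$. The next lemma recovers this information. For later use we assume (3.1) only down to a level $\rho\ge0$.

LEMMA 3.2. *Given $\kappa$, there are positive $\delta_0,\varepsilon_0,c_\kappa$ with the following property. Let $\delta\le\delta_0$, and let (3.1) hold for $\rho<\varepsilon\le1$. Then for each $\varepsilon\in(\rho,\varepsilon_0]$ there is $\eta\in\mathcal N$ with $\|\eta\|\le r_0$ such that $K'=(T_\eta\Gamma_\varepsilon)^{-1}S'_\varepsilon$ contains a ball of radius $1/c_\kappa$ with centre of norm at most $c_\kappa$, and such that, with $q=(p'\circ T_\eta)^{[\varepsilon]}$,*

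$$0\le q\le c_\kappa\ \text{ on }K'\times[1,2],\qquad\|q\|\le c_\kappa,\qquad\|\eta\|\le c_\kappa(\delta+\varepsilon^\theta).\tag{3.3}$$

*Proof.* Constants in this proof may depend on $\kappa$. Let $Z_a=\operatorname{span}\{e_k\mid\beta_k\le a\}$ for $0\le a\le1$. The *flag* of an invertible affine map $\Phi$ is the chain of affine subspaces $\Phi(Z_a)$, and the standard flag is that of the identity. By block elimination, the map sending $\eta$ to the flag of $T_\eta$ is a homeomorphism of $\mathcal N$ onto the open set of flags whose members are graphs over the corresponding $Z_a$. Let $\mathcal U$ be the image of the ball $\|\eta\|\le r_0$. It is a compact neighbourhood of the standard flag, and its boundary corresponds to $\|\eta\|=r_0$.

Let $\Phi x=z+Qx$, where $z$ is the centre of the John ellipsoid of $S'_\varepsilon$ and the columns of the orthogonal matrix $Q$ are principal axes, in order of decreasing length. We call the flag of any such $\Phi$ a *principal flag* at $\varepsilon$. We first derive the conclusions when a principal flag lies in $\mathcal U$, and then show that all principal flags do.

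Suppose that $\rho<\varepsilon\le\frac12$ and that $\Phi$ has the same flag as $T_\eta$, with $\|\eta\|\le r_0$. Then $P=T_\eta^{-1}\Phi$ preserves every $Z_a$. Hence $Px=b+Lx$ with $b\in Z$ and with $L_{kl}=0$ for $\beta_k>\beta_l$. The quantities $b,L,L^{-1}$ are bounded. It follows that $\Gamma_\varepsilon^{-1}P\Gamma_\varepsilon$ and its inverse have bounded coefficients.

By (3.1) and (2.3), $S'_\varepsilon$ contains the image under $\Phi\Gamma_\varepsilon$ of a ball of radius $1/c$ about the origin. Thus $K'$ contains a ball of the kind asserted. For $x\in S'_\varepsilon$ and $1\le s\le2$ we have

$$0\le p'(x,\varepsilon s)\le D'(2\varepsilon)\le c\varepsilon^\tau.$$

This is the first inequality in (3.3), and the second follows because $K'$ contains the ball. By (2.2) we now have $\|F(\eta,p')\|\le c\varepsilon^\theta$. Also $\|F(0,p')\|=\|F(0,p'-p)\|\le c\delta$. So (2.7) gives the third inequality. In particular, if $\varepsilon_0$ and $\delta_0$ are small, *no principal flag at any $\varepsilon\in(\rho,\varepsilon_0]$ lies on the boundary of $\mathcal U$.*

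For $G$ itself, Proposition 2.1 and (2.3) give $|z_k|\le c\varepsilon^{\beta_k}$ and $|Q_{kl}|\le c\varepsilon^{\beta_k-\beta_l}$. Its principal flags therefore tend to the standard flag as $\varepsilon\downarrow0$. Fix $\varepsilon_0$ so small that those at $\varepsilon_0$ are interior to $\mathcal U$. Since $S'_{\varepsilon_0}\to S_{\varepsilon_0}$ as $\delta\to0$, we can then reduce $\delta_0$ so that the same is true for $G'$.

For fixed $\varepsilon$, the choices of $Q$ differ by orthogonal transformations within the eigenspaces of the ellipsoid. Changing the sign of a column does not change the flag, so the principal flags at $\varepsilon$ form a compact connected set. This set depends upper semicontinuously on $\varepsilon$, because the ellipsoid is continuous in $\varepsilon$ for $\varepsilon>\rho$. The union of these sets over $(\rho,\varepsilon_0]$ is therefore connected. If it is not empty, it meets the interior of $\mathcal U$ and misses the boundary, and so it lies in $\mathcal U$. ∎

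When $\rho=0$, this will give coordinates in which $p'$ has order at least $\tau$. That single condition on the determinant turns out to control the whole matrix.

LEMMA 3.4. *There are positive $\delta_1,\varepsilon_1,R$ such that the following statements hold for all systems $H$ with $\|H-G\|\le\delta_1$ for which $q=\det(H+sI)$ has order at least $\tau$.*

(i) *For $0<\varepsilon\le\varepsilon_1$ we have $q^{[\varepsilon]}(\cdot,1)\ge1/c$ on $B$, and*

$$B\subset\Gamma_\varepsilon^{-1}S_\varepsilon(H)\subset\{u\mid\|u\|\le R\}.\tag{3.5}$$

(ii) *There is an orthogonal matrix $U(H)$, Lipschitz in $H$ on this class of systems and with $U(G)=I$, such that $U(H)^THU(H)$ fits the pattern.*

*Proof.* (i) By (2.2),

$$\|q^{[\varepsilon]}-\hat p\|\le c(\|H-G\|+\varepsilon^\theta).\tag{3.6}$$

This gives the lower bound on $B$ for small $\varepsilon_1$ and $\delta_1$. We may assume that $\Gamma_{\varepsilon_1}B\subset S_{\varepsilon_1}$. Then $G(\Gamma_{\varepsilon_1}u)+\varepsilon_1I$ is positive definite for $u\in B$, and after reducing $\delta_1$ the same holds for $H$. As $\varepsilon$ decreases from $\varepsilon_1$, the matrix $H(\Gamma_\varepsilon u)+\varepsilon I$ stays nonsingular, and so it stays positive definite. This proves the first inclusion.

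Suppose that the second inclusion failed however we reduce $\delta_1,\varepsilon_1$ and enlarge $R$. Then there would be sequences $H\to G$ and $\varepsilon\to0$, with points of $\Gamma_\varepsilon^{-1}S_\varepsilon(H)$ going to infinity in a limiting direction $y$. On the segments joining $\hat u$ to these points, $q^{[\varepsilon]}(\cdot,1)^{1/n}$ is concave and nonnegative. By (3.6) we would get $\hat p(\hat u+ty,1)\ge\hat p(\hat u,1)>0$ for all $t\ge0$. This is impossible, since the ray meets the boundary of $K$.

(ii) By (i), Lemma 2.4 applies to $H$. It gives numbers $\alpha'_1\le\dots\le\alpha'_n$ with sum at least $\tau$, and a basis $v_1,\dots,v_n$. For unit vectors $v$ in $\operatorname{span}(e_1,\dots,e_j)$ we have $\pi_{\le\alpha_j}h_v\ne0$ when $H=G$. By compactness this remains true when $\delta_1$ is small. That span meets $\operatorname{span}(v_j,\dots,v_n)$ in a nonzero vector, so $\alpha'_j\le\alpha_j$. Since $\sum\alpha_j=\tau$, we conclude that $\alpha'_j=\alpha_j$ for all $j$.

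Let $b$ run through the distinct values of the $\alpha_i$. Let $\Pi_b$ be the orthogonal projection onto the subspace $N_b$ belonging to $H$, and $E_b$ that onto $\operatorname{span}\{v_i\mid\alpha_i=b\}$. Let $A_b$ be the matrix $\pi_b(H+sI)$ evaluated at $(\hat u,2)$. For $v\in N_b$,

$$v^TA_bv=\lim_{\varepsilon\downarrow0}\varepsilon^{-b}\,v^TX_\varepsilon v.$$

By (2.5) this is positive if $\alpha(v)=b$ and zero otherwise. Thus $E_b$ is the projection onto the range of $\Pi_bA_b\Pi_b$, a matrix whose rank does not depend on $H$.

Among matrices of fixed rank, the projection onto the range is locally Lipschitz [Wedin (1973)]. The first $\Pi_b$ is $I$, and the one following $\Pi_b$ is $\Pi_b-E_b$. By induction, all $E_b$ are Lipschitz in $H$ for small $\delta_1$. Let $U(H)$ be the result of applying the Gram–Schmidt process to $E_{\alpha_1}e_1,\dots,E_{\alpha_n}e_n$. Its $i$th column lies in the range of $E_{\alpha_i}$, so Lemma 2.4 shows that $U(H)^THU(H)$ fits the pattern. ∎

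**4. The main results.** We begin by identifying the admissible perturbations. They are obtained by varying the coefficients which the pattern leaves free, subject to concavity, and then changing coordinates.

THEOREM 4.1. *Let $G$ be a system with $S$ nonempty and bounded. There is $\kappa_0$ such that for each $\kappa\ge\kappa_0$, and all systems $G'$ in a neighbourhood of $G$ depending on $\kappa$, the following are equivalent.*

(a) *$G'$ is $\kappa$-admissible.*

(b) *For some $\eta\in\mathcal N$ with $\|\eta\|\le r_0$, the polynomial $p'\circ T_\eta$ has order at least $\tau$.*

(c) *For some such $\eta$ and some orthogonal $U$, the system $U^T(G'\circ T_\eta)U$ fits the pattern.*

*Proof.* Assume (a), and apply Lemma 3.2 with $\rho=0$. By (3.3) and (2.2), $\|F(\eta,p')\|\le c_\kappa\varepsilon^\theta$. Any limit point of these $\eta$ as $\varepsilon\downarrow0$ satisfies $F(\eta,p')=0$, which is (b).

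Assume (b). By (2.7), $\|\eta\|\le c\|F(0,p')\|\le c\delta$. Hence Lemma 3.4 applies to $H=G'\circ T_\eta$ for small $\delta$, and part (ii) gives (c). From (3.5) and (3.6) we get $\sigma'_k(\varepsilon)\ge\varepsilon^{\beta_k}/c$ and $D'(\varepsilon)\le c\varepsilon^\tau$ for $\varepsilon\le\varepsilon_1$. The same bounds hold for $\varepsilon_1\le\varepsilon\le1$, since $S'_\varepsilon$ then contains $S'_{\varepsilon_1}$ and lies in a fixed ball. By (2.3), $G'$ is $\kappa_0$-admissible for a constant $\kappa_0$ depending only on $G$. This gives (a).

Finally, (c) implies (b) by expansion of the determinant, since $\sum\alpha_i=\tau$. ∎

Two special cases connect this with § 1. If $G(x)$ is positive definite somewhere, then $\tau=0$ and every small perturbation is admissible.

If $G$ is diagonal and affine, Hoffman's theorem shows that each $\beta_k$ is $0$ or $1$. A factor $G_{ii}+s$ of $p$ has order $1$ if $G_{ii}$ vanishes on $S$, and order $0$ otherwise. Condition (b) then says that the perturbed explicit and hidden equalities all hold on an affine subspace $T_\eta Z$ near $Z$. In other words, their matrix, augmented by the right-hand side, keeps its rank. The next theorem therefore contains the second assertion of Daniel's theorem as stated in § 1. His first assertion allows the augmented rank to rise and is not contained in it; the first example of § 3 shows that this is unavoidable.

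THEOREM 4.2. *Let $G$ be a system with $S$ nonempty and bounded. There is a constant $c$, depending only on $G$, and for each $\kappa\ge1$ there is $\delta_0>0$, such that the following holds. If $G'$ and $G''$ are $\kappa$-admissible systems within $\delta_0$ of $G$, then $S'$ and $S''$ are nonempty and*

$$\operatorname{haus}(S',S'')\le c\,\|G'-G''\|.$$

*The same bound holds for $\operatorname{haus}(S'_\varepsilon,S''_\varepsilon)$, uniformly for $0\le\varepsilon\le1$.*

*Proof.* We may assume $\kappa\ge\kappa_0$. Put $\Delta=\|G'-G''\|$. Theorem 4.1 gives $\eta',\eta''$ with $F(\eta',p')=F(\eta'',p'')=0$. By (2.7) they have norm at most $c\delta_0$, and

$$\|\eta'-\eta''\|\le c\,\|F(\eta'',p')\|=c\,\|F(\eta'',p'-p'')\|\le c\Delta.\tag{4.3}$$

Let $H'=U'^T(G'\circ T_{\eta'})U'$, with $U'$ from Lemma 3.4(ii), and define $H''$ likewise. Both fit the pattern, and $\|H'-H''\|\le c\Delta$.

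Let $0<\varepsilon\le\varepsilon_1$ and $W=\operatorname{diag}(\varepsilon^{\alpha_i/2})$. Form the system

$$M'(u)=W^{-1}\bigl(H'(\Gamma_\varepsilon u)+\varepsilon I\bigr)W^{-1},$$

and define $M''$ likewise. Because of the pattern, only nonnegative powers of $\varepsilon$ occur here. Hence $\|M'\|\le c$ and $\|M'-M''\|\le c\Delta$, uniformly in $\varepsilon$. By Lemma 3.4(i), the matrix $M'(\hat u)$ is positive semidefinite with determinant $(p'\circ T_{\eta'})^{[\varepsilon]}(\hat u,1)\ge1/c$. Since it is also bounded, $M'(\hat u)\succeq\mu I$ for some $\mu>0$ depending only on $G$.

Let $x'\in S'_\varepsilon$. By (3.5), $x'=T_{\eta'}\Gamma_\varepsilon u$ with $\|u\|\le R$ and $M'(u)\succeq0$. For small $\delta_0$, (1.1) gives a point $y$ with $M''(y)\succeq0$ and $\|y-u\|\le c\Delta$. Then $x''=T_{\eta''}\Gamma_\varepsilon y$ lies in $S''_\varepsilon$, and $\|x'-x''\|\le c\Delta$ by (4.3). Interchanging the two systems proves the estimate for $0<\varepsilon\le\varepsilon_1$.

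For $\varepsilon_1\le\varepsilon\le1$ we apply (1.1) directly to $G'+\varepsilon I$ and $G''+\varepsilon I$, both of which are at least $\frac12\varepsilon_1I$ at the origin. Finally, the nonempty compact sets $S'_\varepsilon$ and $S''_\varepsilon$ decrease to $S'$ and $S''$ as $\varepsilon\downarrow0$. This gives the case $\varepsilon=0$. ∎

Since $G$ is itself admissible, we may take $G''=G$. For the $3\times3$ example of § 2, the perturbation $G+\delta I$ moves $S$ by a distance of order $\delta^{1/4}$, whereas admissible perturbations of size $\delta$ move it by $O(\delta)$.

The theorem also applies to minimization, with no assumption of uniqueness, strict complementarity or quadratic growth.

COROLLARY 4.4. *Let $G,G',G''$ be as in Theorem 4.2. Let $f,f',f''$ be convex polynomials of degree at most $d$, with minimum values $\varphi,\varphi',\varphi''$ on $S,S',S''$. Put $\Delta=\|G'-G''\|+\|f'-f''\|$, and suppose that the perturbations are sufficiently small, depending on $G,f,\kappa$. Then $|\varphi'-\varphi''|\le c\Delta$, with $c$ depending on $G$ and $f$. If also $\operatorname{diag}(G',\varphi'-f')$ and $\operatorname{diag}(G'',\varphi''-f'')$ are $\kappa$-admissible perturbations of $\operatorname{diag}(G,\varphi-f)$, then the two sets of minimizers are within Hausdorff distance $c\Delta$.*

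*Proof.* The first assertion follows from Theorem 4.2, because the objectives are uniformly Lipschitz on a fixed ball. It shows that the two enlarged systems are near $\operatorname{diag}(G,\varphi-f)$ and within $c\Delta$ of each other. Their solution sets are the sets of minimizers, so Theorem 4.2 applies again. ∎

Our last result concerns perturbations which preserve the degeneracy only down to some level $\rho$. It is one-sided, as it must be, since $S'$ may now be empty. Let $\gamma$ be the least positive $\beta_k$, or $1$ if there is none.

THEOREM 4.5. *Let $G$ be a system with $S$ nonempty and bounded, and let $\kappa\ge1$. There are positive $\delta_0$ and $c$, depending on $G$ and $\kappa$, such that if $\delta\le\delta_0$, $0\le\rho<1$, and (3.1) holds for $\rho<\varepsilon\le1$, then*

$$\operatorname{dist}(x,S)\le c\,(\delta+\rho^\gamma)\qquad\text{for all }x\in S'_\rho,$$

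*and in particular for all $x\in S'$.*

*Proof.* It suffices to find $\varepsilon_2>0$ such that $\operatorname{dist}(x,S)\le c(\delta+\varepsilon^\gamma)$ whenever $x\in S'_\varepsilon$ and $\rho<\varepsilon\le\varepsilon_2$. For $\rho<\varepsilon_2$ we then let $\varepsilon\downarrow\rho$, and for $\rho\ge\varepsilon_2$ the assertion follows from boundedness. Take $\eta,K',q$ from Lemma 3.2.

We first show that $K'$ is uniformly bounded when $\delta_0$ and $\varepsilon_2$ are small. Otherwise there are sequences $\delta\to0$ and $\varepsilon\to0$, with points of $K'$ going to infinity in a limiting direction $y\ne0$. The map $T_\eta\Gamma_\varepsilon$ does not alter coordinates of weight $0$, so those coordinates of $y$ vanish. Thus the constant field $y$ belongs to $\mathcal N$.

Along a subsequence the balls in $K'$ converge to a ball $B_\infty$, and by (3.3) the polynomials $q$ converge to some $q_\infty$. Since $p'\circ T_\eta\to p$, formula (2.2) shows that $q_\infty$ is $\hat p$ plus terms of weight less than $\tau$. By convexity and (3.3), $q_\infty(u+ty,s)$ is bounded for $u\in B_\infty$, $t\ge0$ and $1\le s\le2$. Therefore $\partial_yq_\infty=0$. If $a$ is the least grade occurring in $y$, the part of weight $\tau-a$ of this equation reads $\partial_{y^a}\hat p=0$, contrary to Lemma 2.6.

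Next, for each grade $a$, let $L_a$ be the largest modulus of an entry of $\eta$ of grade at least $a$. We claim that

$$L_a\le c(\delta+\varepsilon^a),\tag{4.6}$$

and prove this by induction on increasing $a$. From (3.3) and (2.2),

$$\|\pi_{\le\tau-a}(p\circ T_\eta)\|\le c(\delta+\varepsilon^a).$$

Expand $p\circ T_\eta$ in powers of the entries of $\eta$. A product of entries contributes to the left side only if their grades add up to at least $a$. The linear terms give $\pi_{\le\tau-a}\partial_\eta p$. By (2.8) this is an injective linear function of the entries of grade at least $a$, so its norm is at least $L_a/c$. A nonlinear term containing such an entry is at most $c\|\eta\|L_a$. Any other term is, by induction, at most $c\prod_i(\delta+\varepsilon^{a_i})$ with $\sum a_i\ge a$, and hence at most $c(\delta+\varepsilon^a)$. Thus

$$L_a\le c(\delta+\varepsilon^a)+c\|\eta\|L_a.$$

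By (3.3) we can make $c\|\eta\|\le\frac12$, and (4.6) follows.

Now let $x=T_\eta\Gamma_\varepsilon u\in S'_\varepsilon$, and put $u_0=1$. Since $u$ is bounded, (4.6) gives

$$|x_k|=\Bigl|\varepsilon^{\beta_k}u_k+\sum_l\eta_{kl}\,\varepsilon^{\beta_l}u_l\Bigr|\le c(\delta+\varepsilon^{\beta_k}).$$

Hence $z=\Gamma_0x\in Z$ satisfies $\|x-z\|\le e$ and $G(z)\succeq-eI$, with $e=c(\delta+\varepsilon^\gamma)$.

By the pattern, $G$ vanishes on $Z$ outside the block of indices with $\alpha_i=0$. If there are no such indices, then $z\in S$. Otherwise, letting $\varepsilon\downarrow0$ in (2.5) shows that this block is at least $\mu I$ at $\hat x=\Gamma_0\hat u$, for some $\mu>0$. By concavity, $(1-t)z+t\hat x\in S$ for $t=e/(\mu+e)$. This point is within $ce$ of $x$. ∎

Every small perturbation satisfies (3.1), with a fixed $\kappa$, for $\varepsilon\ge c\delta$. Indeed, for such $\varepsilon$ we have $S_{\varepsilon/2}\subset S'_\varepsilon$ and $D'(\varepsilon)\le D(2\varepsilon)$. Theorem 4.5 therefore passes from the Hölder estimate $O(\delta^\gamma)$ for arbitrary perturbations to the Lipschitz estimate at $\rho=0$. When some $\beta_k$ is positive, the choice $G'=G+\rho I$ shows that the exponent $\gamma$ cannot be increased.
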